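# Hypothesis Set Stability and the Limits of Uniform Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how large a stable data-dependent hypothesis set can be while still generalizing under every distribution. For a fixed class with $e^d$ well-separated hypotheses, the best rate of uniform convergence from $m$ examples is $\sqrt{d/m}$. For the $\beta$-stable families of Foster et al. (2019) and $d\ge\log m$, we show that the best rate is, up to constants,
$$\min\Big\{1,\ \sqrt{d/m},\ \sqrt{d/(\beta m^2)}+(\beta m)^{-3/2}\Big\}.$$
Thus, at accuracy $\epsilon$, the largest possible entropy keeps its classical order $\epsilon^2m$ until $\beta$ reaches order $1/(m\epsilon^{2/3})$. It then jumps by a factor $\epsilon^{-2/3}$ and grows to $\epsilon^2m^2$. We also prove a sharp converse to the Rademacher bound of Foster et al.: their complexity is necessary for distribution-free uniform convergence exactly when $\beta=O(1/m)$.

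## 1 Introduction

The classical generalization bounds for a fixed hypothesis set come with converses. If empirical losses are uniformly close to expected losses, then the Rademacher complexity is small, and the metric entropy is at most proportional to the sample size. This theory begins with Vapnik and Chervonenkis (1971); see Alon et al. (2026) for recent sharp results on real-valued classes.

Foster et al. (2019) extended the upper bounds to hypothesis sets that depend on the training sample $S$. Suppose that replacing one example moves the set by at most $\beta$. They showed that, with probability at least $1-\delta$, every hypothesis $h$ in the set satisfies
$$R(h)\le \widehat R_S(h)+2\mathfrak R^\diamond_m+(1+2\beta m)\sqrt{\tfrac{1}{2m}\log\tfrac1\delta},\tag{1}$$
where $\mathfrak R^\diamond_m$ is a Rademacher complexity for data-dependent sets.

The classical converses do not carry over to this setting. A set chosen after seeing $S$ can discard the hypotheses for which $S$ appears unrepresentative, so it might be far larger than any fixed class with the same guarantee. We show that this does happen, and that the stability parameter determines by how much.

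### 1.1 Contributions

**1. A lower bound for every stable family.** We bound the distribution-free generalization gap of any family from below by the complexity of its sets on fresh data (Section 3).

**2. The optimal rate and a phase transition.** Our main result (Section 4) is that the smallest possible gap of a $\beta$-stable family of entropy $d\ge\log m$ is of order
$$\psi(m,\beta,d)=\min\bigg\{1,\ \sqrt{\frac dm},\ \sqrt{\frac{d}{\beta m^2}}+\frac1{(\beta m)^{3/2}}\bigg\}.\tag{2}$$
The upper and lower bounds match without logarithmic factors. The family attaining this rate is deterministic, and each of its members is the output of a uniformly stable algorithm.

**3. How far (1) can be improved.** Among $\beta$-stable families with gap at most $\epsilon$, where $\epsilon\ge m^{-1/2}$, the largest value of $\mathfrak R^\diamond_m$ is of order $\min\{1,\epsilon+\sqrt{\beta m\epsilon}\}$. The Rademacher term can therefore be polynomially loose at $\beta=1/m$, and bounded away from zero at $\beta=m^{-1/2}$, for families with gap $m^{-1/2}$. In contrast, the factor $\beta\sqrt m$ in the confidence term is unavoidable (Section 5).

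### 1.2 Related work on lower bounds

Sachs et al. (2023) and Tuci et al. (2025) gave further upper bounds for data-dependent sets. The closest converse we know of is due to Dupuis et al. (2024), who derive uniform lower bounds in a PAC-Bayesian framework for random sets. Their bounds involve a divergence between the law of the set and a prior, which stability does not control.

For a single stable hypothesis, the upper bound of Feldman and Vondrák (2019) has been made sharp (Nguyen-Cung and Nguyen, 2026), with lower bounds by Liu and Lu (2020) and Dewasurendra (2026). Those lower bounds exhibit one bad algorithm, whereas our main lower bound holds for every family. Like Dewasurendra's example, our construction uses ramp functions and exponentially many sign vectors.

Quadratic savings from counting collisions are familiar in identity testing (Paninski, 2008) and PAC verification (Goldwasser et al., 2021; Mutreja and Shafer, 2023). Our Theorem 1 uses Paninski's paired perturbations and the Hamming-coupling method that Acharya, Sun and Zhang (2018) developed for private testing. If $\beta$ is read as a privacy parameter, the term $\sqrt{d/(\beta m^2)}$ has the form of one term of their rate. Their rate also has terms corresponding to $d^{1/4}/\sqrt m$ and $1/(\beta m)$. Our construction avoids these by letting the sample choose which functions are tested. The threshold in (2) needs a separate argument, which shows that a stable family of low complexity is nearly a fixed class. Liu et al. (2017) used a concentration property of this kind for a single hypothesis.

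## 2 Definitions and Properties

To avoid measurability questions, the example space $\mathcal Z$ is finite, with no restriction on its size. We identify a hypothesis with its loss function $g\colon\mathcal Z\to[0,1]$. We write $Dg$ for its mean under a distribution $D$, and $\widehat Sg$ for its average over a sample $S$.

A *family* $\mathcal G=(G_S)_{S\in\mathcal Z^m}$ consists of nonempty closed sets $G_S\subseteq[0,1]^{\mathcal Z}$, and we assume $m\ge2$. Our examples do not depend on the order of $S$. Our lower bounds do not require this.

**Definition 1 (Stability; Foster et al., 2019).** $\mathcal G$ is *$\beta$-stable* if, whenever $S$ and $S'$ differ in one position, every $g\in G_S$ has some $g'\in G_{S'}$ with $\|g-g'\|_\infty\le\beta$.

Every family is $1$-stable, so we take $\beta\in(0,1]$. A real function of $S$ is *$s$-sensitive* if replacing one point changes it by at most $s$. The complexity in (1) is
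$$\mathfrak R^\diamond_m(\mathcal G)=\frac1m\,\mathbb E\sup_{g\in G_{S_{T,\sigma}}}\sum_{i=1}^m\sigma_i\,g(z_i^T).$$
Here $S,T\sim D^m$, the $\sigma_i$ are independent uniform signs, and $S_{T,\sigma}$ takes its $i$th point from $T$ if $\sigma_i=-1$ and from $S$ otherwise.

**Definition 2 (Gap).** The *gap* of $\mathcal G$ is
$$\Gamma(\mathcal G)=\sup_D\ \mathbb E_{S\sim D^m}\sup_{g\in G_S}|Dg-\widehat Sg|.$$

The supremum over $D$ is essential. For one known $D$, the set of all $g$ with $\widehat Sg=Dg$ has no deviation at all.

**Definition 3 (Entropy).** $\mathcal G$ has *$\gamma$-entropy at least $d$ under $D$* if, with probability at least $1/2$ over $S\sim D^m$, the set $G_S$ contains at least $e^d$ functions at pairwise $L_1(D)$ distance at least $\gamma$. We omit "under $D$" when this holds for some $D$.

Fix $D$, and let $S,S'\sim D^m$ and $T,T'\sim D^n$ be independent. Define
$$\rho_n=\mathbb E\sup_{g\in G_S}|\widehat Tg-\widehat {T'}g|,\qquad r_n=\rho_n+n^{-1/2},\qquad \operatorname{dist}(f,G)=\min_{g\in G}D|f-g|.$$
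The quantity $\rho_n$ measures the complexity of $G_S$ on $n$ fresh points. The following two properties are proved in Appendix A.

**Lemma 1.** If $\mathcal G$ has $\gamma$-entropy at least $d$ under $D$, where $\gamma\in(0,1]$ and $n\log(3/\gamma)<d$, then $r_n\ge\gamma/16$.

**Lemma 2.** If $\mathcal G$ is $\beta$-stable, then for all integers $n\ge1$ and $K\ge2$,
$$\mathbb E_S\sup_{f\in G_S}\mathbb E_{S'}\operatorname{dist}(f,G_{S'})\le4r_n+\frac1K+\beta\sqrt{mn\log K}.$$

## 3 General lower bound for data-dependent hypothesis sets

For a fixed class, $\rho_m\le2\Gamma$ by the triangle inequality. The following theorem replaces this fact for data-dependent sets.

**Theorem 1.** Let $\mathcal G$ be $\beta$-stable. For every distribution $D$, integer $n\ge1$ and real $k\in(0,m]$,
$$\rho_n\le16\max\Big\{1,\frac m{\sqrt{kn}}\Big\}\,\Gamma(\mathcal G)+6\beta k.\tag{3}$$

*Proof.* (Sketch; full proof in Appendix B.) We add to $D$ a total of $n$ pairs of random atoms, each pair with a random imbalance. The total imbalance can be of order $\min\{1,\sqrt{kn}/m\}$ while two properties hold. First, the sample leaves a constant fraction of the imbalances uncertain. Second, changing about $k$ sample points makes the sample independent of the atoms concerned. The first property forces the hypotheses to be nearly uncorrelated with random signs on those atoms. The second lets us treat the atoms as fresh points, at a cost of order $\beta k$. $\square$

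## 4 Optimal rate for stable data-dependent hypothesis sets

**Theorem 2.** Let $\psi$ be defined by (2).

**(a)** For every $\gamma\in(0,1]$ there are $c_\gamma,d_\gamma>0$ such that every $\beta$-stable family with $\gamma$-entropy at least $d\ge d_\gamma$ satisfies $\Gamma(\mathcal G)\ge c_\gamma\,\psi(m,\beta,d)$.

**(b)** There is an absolute constant $C$ such that, for all $m$, $\beta$ and $d\ge\log m$, some $\beta$-stable family with $\frac1{16}$-entropy at least $d$ satisfies $\Gamma(\mathcal G)\le C\,\psi(m,\beta,d)$.

The proof is in Appendix C. Solving for $d$ shows the phase transition. Let $d^*(m,\beta,\epsilon)$ be the supremum of the $\frac1{16}$-entropies of $\beta$-stable families with gap at most $\epsilon$.

**Corollary 1.** There are absolute constants $c,C>0$ such that, for $C\sqrt{(\log m)/m}\le\epsilon\le c$,
$$d^*(m,\beta,\epsilon)\asymp\begin{cases}\epsilon^2m&\text{if }\beta m\le c\,\epsilon^{-2/3},\\ \epsilon^2\beta m^2&\text{if }\beta m\ge C\epsilon^{-2/3}.\end{cases}$$

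*Proof.* By part (a), a gap of at most $\epsilon$ forces either $d=O(\epsilon^2m)$, or both $d=O(\epsilon^2\beta m^2)$ and $(\beta m)^{-3/2}=O(\epsilon)$. Conversely, apply part (b) with $d$ a small constant multiple of the stated value. $\square$

For example, take $\epsilon=m^{-1/4}$. As $\beta$ crosses a constant-factor window around $m^{-5/6}$, the largest entropy jumps from order $m^{1/2}$ to order $m^{2/3}$. At $\beta=1$ it is of order $m^{3/2}$.

**The lower bound.** Lemma 1 and Theorem 1 give (2) without the term $(\beta m)^{-3/2}$. That term comes from a dichotomy at $n\approx1/(\beta^2m)$. If $\rho_n$ is large, Theorem 1 applies again. If $\rho_n$ is small, Lemma 2 shows that the family is close to a fixed class, and Fano's inequality gives the classical rate.

**The construction.** Let $\mathcal Z=[m]\times[m^2]$, viewed as $m$ rows. For a sample $S$, let $V(S)$ be its set of distinct points and $\kappa(S)=m-|V(S)|$ its number of repeats. Call two positions $\{i,i'\}$ a *couple* if $z_i$ and $z_{i'}$ lie in the same row and no other position falls in that row. For $u,w\colon\mathcal Z\to\mathbb R$, put
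$$\Sigma_S(u)=\sum_{z\in V(S)}u(z),\qquad W_S(w)=-\sum_{\text{couples }\{i,i'\}}w(z_i)\,w(z_{i'}).$$

Set
$$k=6/\beta,\qquad \tau=k+\sqrt{5m\log m},\qquad M=\lceil e^{d+75\tau^2/m}\rceil,$$
and let $\phi(x)=\min\{1,\max\{0,x\}\}$. We fix a suitable table of vectors $u_j,v_j,w_j\in\{\pm1\}^{\mathcal Z}$, $j\in[M]$, and take $G_S=\{g_{j,S}:j\in[M]\}$, where
$$\begin{aligned}g_{j,S}&=\frac12+\frac{\lambda_j(S)}2\cdot\frac{\Sigma_S(v_j)\,u_j-\Sigma_S(u_j)\,v_j}{|\Sigma_S(u_j)|+|\Sigma_S(v_j)|+k},\\ \lambda_j(S)&=\phi\Big(1-\frac{\kappa(S)}k\Big)\,\phi\Big(\frac{W_S(w_j)-\tau}k\Big).\end{aligned}\tag{4}$$

The three ingredients play separate roles.

- The fraction sums to zero over $V(S)$, which removes the usual sampling fluctuation.
- The first factor of $\lambda_j$ vanishes unless there are few repeats. Few repeats indicate that $D$ is spread out, and then only polynomially many entries of the table can be biased.
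- The second factor removes those entries without identifying them. The event $W_S(w_j)>\tau$ is rare under *every* distribution, yet the table is so large that it occurs for $e^d$ indices under the uniform distribution.

Under the uniform distribution, Lemma 1 gives $\rho_n\ge\frac1{256}-n^{-1/2}$ for all $n<d/\log48$. So the $m$ training points can estimate every risk in $G_S$ to within $\epsilon$, while an independent test set of size $c\,\epsilon^2\beta m^2$ still makes errors of constant size.

## 5 Applications

### 5.1 The Rademacher term

**Theorem 3.** Let $m^{-1/2}\le\epsilon\le1$. Every $\beta$-stable family with $\Gamma(\mathcal G)\le\epsilon$ satisfies, under every distribution,
$$\mathfrak R^\diamond_m(\mathcal G)\le17\epsilon+32\sqrt{\beta m\epsilon}.$$
Conversely, some such family and distribution have $\mathfrak R^\diamond_m(\mathcal G)\ge c\min\{1,\epsilon+\sqrt{\beta m\epsilon}\}$, where $c>0$ is absolute.

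The proof is in Appendix D. Let $\mathcal G^\pm=(G_S\cup(1-G_S))_S$, which has the same gap and stability as $\mathcal G$. The symmetrization argument of Foster et al. gives $\Gamma(\mathcal G)\le2\sup_D\mathfrak R^\diamond_m(\mathcal G^\pm)$. Hence, for any sequence of families with $\beta=O(1/m)$,
$$\Gamma(\mathcal G)\to0\quad\Longleftrightarrow\quad\sup_D\mathfrak R^\diamond_m(\mathcal G^\pm)\to0.$$
Whenever $\beta m\to\infty$, the choice $\epsilon=\max\{m^{-1/2},1/(\beta m)\}$ gives families for which this equivalence fails.

### 5.2 The confidence term

For singletons, the term $\beta\sqrt{m\log(1/\delta)}$ in (1) can be replaced by $\beta$ times logarithmic factors (Feldman and Vondrák, 2019). The statistic $W_S$ shows that this is impossible for sets, even when $\mathfrak R^\diamond_m$ is small under all distributions.

**Proposition 1.** There is an absolute $c>0$ such that, for large $m$, all $\beta$ and $e^{-cm}\le\delta\le m^{-74}$, some $\beta$-stable family has the following two properties. Under every distribution, $\mathfrak R^\diamond_m\le1/m$. Under some distribution $D$, with probability at least $\delta$,
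$$\sup_{g\in G_S}(Dg-\widehat Sg)\ge c\min\big\{1,\beta\sqrt{m\log(1/\delta)}\big\}.$$

The proof is in Appendix E.

### 5.3 Feature mappings, distillation and bagging

The applications of Foster et al. to strongly convex optimization, sensitive feature mappings and distillation have $\beta=O(1/m)$. For these, Theorem 2 shows that no design of the first stage improves the order $\min\{1,\sqrt{d/m}\}$. Theorem 3 shows that $\mathfrak R^\diamond_m$ must vanish if the gap does.

Their bagging family with subsamples of size $p$ has $\beta=O(p/m)$, provided each position belongs to an $O(p/m)$ fraction of the subsamples. The classical lower bound then persists whenever $p^3d\le m$.

## 6 Conclusion

Hypothesis set stability was introduced to limit the harm that data dependence can do. It also determines the possible benefit. Below the threshold $1/(m\epsilon^{2/3})$, a data-dependent set holds no more entropy than a fixed class, up to constants. Above it, the set can hold $\beta m$ times more.

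Our results concern the two-sided gap of deterministic families at a fixed separation $\gamma$. We have not determined the dependence on $\gamma$ or the rate for $d<\log m$. The family (4) is an extremal example and is not meant as a practical method.

## A Proofs of Lemmas 1 and 2

Write $T=(t_1,\dots,t_n)$. Jensen's inequality and symmetry give
$$\mathbb E\sup_{g\in G_S}\frac1n\sum_j\sigma_j\big(g(t_j)-Dg\big)\le\rho_n.\tag{5}$$
Since $Dg\in[0,1]$, it follows that $\mathbb E\sup_{g\in G_S}\frac1n\sum_j\sigma_jg(t_j)\le r_n$. Define
$$\Delta(S,S',T)=\sup_{f\in G_S,\ g\in G_{S'}}\big(D|f-g|-\widehat T|f-g|\big).$$
By symmetrization and the contraction lemma (Ledoux and Talagrand, 1991), applied conditionally on $S$ and $S'$,
$$\mathbb E\,\Delta(S,S',T)\le2\,\mathbb E\sup_{f,g}\frac1n\sum_j\sigma_j(f-g)(t_j)\le4r_n.\tag{6}$$
The same bound holds with $S'=S$.

*Proof of Lemma 1.* Partition $[0,1]$ into at most $3/\gamma$ intervals of length at most $\gamma/2$. Suppose $G_S$ contains at least $e^d>(3/\gamma)^n$ functions that are $\gamma$-separated. For any $T$, two of them fall in the same interval at every $t_j$, so $\Delta(S,S,T)\ge\gamma/2$. This happens with probability at least $1/2$, and $\Delta(S,S,T)\ge0$ always. By (6), $4r_n\ge\gamma/4$. $\square$

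*Proof of Lemma 2.* Fix $T$. For $y\in[0,1]^n$, let
$$\Phi(y,S)=\min_{g\in G_S}\frac1n\sum_j|y_j-g(t_j)|.$$
This function is $\beta$-sensitive in $S$. By the bounded-differences inequality, $\mathbb E_{S'}\Phi(y,S')-\Phi(y,S)$ is sub-Gaussian with variance proxy $m\beta^2/4$. The function $\Phi$ is also $1$-Lipschitz in $y$ for the sup norm, and $[0,1]^n$ has a $\frac1{2K}$-net of size $K^n$. Therefore
$$\mathbb E_S\sup_y\big[\mathbb E_{S'}\Phi(y,S')-\Phi(y,S)\big]\le\frac1K+\beta\sqrt{mn\log K}.$$
For $f\in G_S$ and $y=(f(t_j))_j$, we have $\Phi(y,S)=0$ and $\operatorname{dist}(f,G_{S'})\le\Phi(y,S')+\Delta(S,S',T)$. Averaging over $T$ and using (6) proves the lemma. $\square$

## B Proof of Theorem 1

Let $\alpha,\theta\in(0,1]$, to be chosen. Draw $2n$ points $t=(t_j^+,t_j^-)_{j\le n}$ from $D$, a sample $S^0=(z_i^0)\sim D^m$, and uniform signs $\xi_1,\dots,\xi_n$, all independently. Set
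$$D_\xi=(1-\alpha)D+\frac\alpha n\sum_{j=1}^n\Big(\frac{1+\theta\xi_j}2\,\delta_{t_j^+}+\frac{1-\theta\xi_j}2\,\delta_{t_j^-}\Big).$$

Given $\xi$, draw labels $\ell_1,\dots,\ell_m$ independently of each other and of $(t,S^0)$. Each label equals $0$ with probability $1-\alpha$, and $(j,\pm)$ with probability $\alpha(1\pm\theta\xi_j)/(2n)$. Let $z_i=z_i^0$ if $\ell_i=0$, and $z_i=t_j^\pm$ if $\ell_i=(j,\pm)$. Given $(t,\xi)$, the sample $S=(z_i)$ has law $D_\xi^m$.

Let $\xi'$ be a conditionally independent copy of $\xi$ given the labels, and put $\zeta=(\xi-\xi')/2$. For $\omega\in\{-1,0,1\}^n$, write
$$\Lambda_\omega(g)=\frac1n\sum_j\omega_j\big(g(t_j^+)-g(t_j^-)\big),$$
so that $D_\xi g-D_{\xi'}g=\alpha\theta\Lambda_\zeta(g)$. The triples $(t,\xi,S)$ and $(t,\xi',S)$ have the same law. The triangle inequality through $\widehat Sg$ therefore gives $\alpha\theta\,\mathbb E\sup_{G_S}|\Lambda_\zeta|\le2\Gamma$.

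The functional $\Lambda_\zeta$ is $2$-Lipschitz in the sup norm. So any random sample $\tilde S$ at Hamming distance $H$ from $S$ satisfies
$$\mathbb E\sup_{G_{\tilde S}}|\Lambda_\zeta|\le\frac{2\Gamma}{\alpha\theta}+2\beta\,\mathbb EH.\tag{7}$$

We also use the following observation. If $\omega$ is independent of $(t,S^0)$ and $\mathbb P(\omega_j\neq0)=p$ for every $j$, then
$$\mathbb E\sup_{G_{S^0}}|\Lambda_\omega|\ge p\,\rho_n.\tag{8}$$
Indeed, swapping $t_j^+$ and $t_j^-$ wherever $\omega_j=-1$ replaces $\omega_j$ by $|\omega_j|$. Jensen's inequality then replaces $|\omega_j|$ by $p$.

**Case $n\le k$.** Take $\alpha=k/m$, $\theta=\frac12\sqrt{n/k}$ and $\tilde S=S^0$. Then $\mathbb EH\le k$. Let $Y$ be the number of labels $(j,+)$ minus the number of labels $(j,-)$. By Bayes' rule and the subadditivity of $\tanh$,
$$|\mathbb E[\xi_j\mid\ell]|=\tanh(|Y|\operatorname{artanh}\theta)\le\theta|Y|.$$
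Also $\mathbb EY^2\le k/n+\theta^2k^2/n^2$, so $\theta^2\,\mathbb EY^2\le5/16$. Hence
$$\mathbb P(\zeta_j\ne0)=\tfrac12\big(1-\mathbb E\big[\mathbb E[\xi_j\mid\ell]^2\big]\big)\ge\tfrac13.$$
Now (7) and (8) give $\rho_n\le12\,m\Gamma/\sqrt{kn}+6\beta k$.

**Case $n>k$.** Take $\theta=1$ and $\alpha=\frac12\min\{1,\sqrt{kn}/m\}$. Form $\tilde S$ by replacing $z_i$ with $z_i^0$ whenever the index $j$ of $\ell_i$ has occurred in an earlier label. Then $\mathbb EH\le\binom m2\alpha^2/n\le k/8$.

Let $J$ be the set of indices that occur in no label, and put $\omega_j=\zeta_j1_{j\in J}$. Given $(\ell,\xi,\xi')$, the sample $\tilde S$ has law $D^m$. Under the same conditioning, the pairs $(t_j^\pm)_{j\in J}$ are independent of $\tilde S$ and the remaining pairs taken together. Swapping the points of every pair in $J$ negates $\Lambda_\omega$ and leaves $\tilde S$ and $\Lambda_{\zeta-\omega}$ unchanged. Thus
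$$\mathbb E\sup_{G_{\tilde S}}|\Lambda_\zeta|\ge\mathbb E\sup_{G_{\tilde S}}|\Lambda_\omega|=\mathbb E\sup_{G_{S^0}}|\Lambda_\omega|.$$
Given $j\in J$, the signs $\xi_j$ and $\xi'_j$ are independent and uniform. So $\mathbb P(\omega_j\ne0)\ge\frac12(1-\alpha m/n)\ge\frac14$. Now (7) and (8) give $\rho_n\le8\Gamma/\alpha+\beta k$.

In both cases (3) follows. $\square$

## C Proof of Theorem 2

### C.1 Proof of part (a)

Let $D$ be a distribution under which the $\gamma$-entropy is at least $d$. In this subsection $c$ denotes positive constants that depend only on $\gamma$, and $d_\gamma$ is sufficiently large. Put
$$\eta=1/\lceil4000/\gamma^2\rceil,\qquad k=\min\{m,\eta/\beta\}.$$
If $n\ge\eta^{-2}$ and $r_n\ge8\eta$, then $\rho_n\ge7\eta$, and Theorem 1 gives
$$\Gamma\ge c\min\Big\{1,\sqrt{n/m},\sqrt{n/(\beta m^2)}\Big\}.\tag{9}$$

**Step 1: the first bound.** By Lemma 1, (9) applies with $n=\lfloor d/(2\log(3/\gamma))\rfloor$. This proves the theorem if $\beta m\le1$. Let $d_0=1/(\beta^2m)$, so that $\sqrt{d_0/(\beta m^2)}=(\beta m)^{-3/2}$. The same bound also proves the theorem if $d\ge d_0$.

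We may therefore assume $d<d_0<m$. It suffices to prove that either $\Gamma\ge c(\beta m)^{-3/2}$ or $\Gamma\ge c\sqrt{d/m}$.

**Step 2: reduction to a fixed class.** Let $n=\lfloor\eta^2d_0/\log(1/\eta)\rfloor$, which is at least $\eta^{-2}$ because $d_0>d_\gamma$. If $r_n\ge8\eta$, then (9) gives the first alternative.

Otherwise, the bound of Lemma 2 with $K=1/\eta$ is at most $34\eta$. By Markov's inequality, some sample $S_0$ has both of the following properties: $G_{S_0}$ contains at least $e^d$ functions that are $\gamma$-separated, and
$$\mathbb E_{S\sim D^m}\operatorname{dist}(f,G_S)\le102\eta\quad\text{for all }f\in G_{S_0}.$$
Among the separated functions, choose a set $F$ of size at least $\gamma e^d/3\ge e^{d/2}$ whose means lie in an interval of length $\gamma/2$. Distinct $f,f'\in F$ then satisfy $\operatorname{Var}_D(f-f')\ge\gamma^2-\gamma^2/4\ge\gamma^2/2$.

**Step 3: Fano's inequality.** Let $\alpha=\eta\sqrt{d/m}$. For $f\in F$, let $D_f$ have density $1+\alpha(f-Df)$ with respect to $D$. Then $\mathrm{KL}(D_f\|D)\le\alpha^2$, and the total variation distance is at most $\alpha$. Since $\beta\alpha m=\eta\sqrt{d/d_0}\le\eta$, a coordinatewise coupling gives
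$$\mathbb E_{S\sim D_f^m}\operatorname{dist}(f,G_S)\le103\eta,$$
where the distance is still measured in $L_1(D)$.

Draw $f$ uniformly from $F$, draw $S\sim D_f^m$, and let $f'$ be a conditionally independent copy of $f$ given $S$. The mutual information between $f$ and $S$ is at most $m\alpha^2=\eta^2d$. By Fano's inequality,
$$\mathbb P(f\ne f')\ge1-\frac{\eta^2d+\log2}{d/2}\ge\frac12.$$

Let $g,g'\in G_S$ be nearest to $f,f'$ respectively. The pairs $(f,S)$ and $(f',S)$ have the same law, so $\mathbb E\sup_{h\in G_S}|D_fh-D_{f'}h|\le2\Gamma$. Using $|f-f'-D(f-f')|\le2$, we get
$$\begin{aligned}4\Gamma&\ge\mathbb E\,(D_f-D_{f'})(g-g')=\alpha\,\mathbb E\operatorname{Cov}_D(f-f',g-g')\\&\ge\alpha\,\mathbb E\big[\operatorname{Var}_D(f-f')-2D|f-g|-2D|f'-g'|\big]\\&\ge\alpha\big(\gamma^2/4-412\eta\big)\ge\alpha\gamma^2/8.\end{aligned}$$
This is the second alternative. $\square$

### C.2 Repeats and couples

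Let $S\sim D^m$, where $D$ is arbitrary, and let $m_z$ be the multiplicity of $z$ in $S$. For $A\subseteq\mathcal Z$, put $\kappa_A=\sum_{z\in A}(m_z-1)_+$, so that $\kappa=\kappa_{\mathcal Z}$. Let $\mu=\mathbb E\kappa$ and $q(z)=\mathbb P(z\in V(S))$.

**Lemma 3.**

1. $\|q\|_2^2\le5\mu$.
2. $\mathbb P(|\kappa_A-\mathbb E\kappa_A|\ge x)\le2\exp\big(-\frac{x^2}{4(\mu+x)}\big)$ for all $A$ and $x>0$.
3. $(k+\mu)\,\mathbb P(\kappa<k)\le27k$ for all $k\ge1$.

*Proof.* (1) By concavity in $s$, the point $z$ appears among $s\le m$ draws with probability at least $sq(z)/m$. Split the sample into parts of sizes $\lfloor m/2\rfloor$ and $\lceil m/2\rceil$. This gives $\mathbb E(m_z-1)_+\ge\frac29q(z)^2$. Now sum over $z$.

(2) We use the inequality of McDiarmid and Reed (2006). Let $X\ge0$ be a function of independent variables. Suppose there are functions $X_i$, not depending on the $i$th variable, with $0\le X-X_i\le1$ and $\sum_i(X-X_i)\le aX$. Then
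$$\mathbb P(X\ge\mathbb EX+x)\le e^{-x^2/(2a\mathbb EX+2ax)},\qquad\mathbb P(X\le\mathbb EX-x)\le e^{-x^2/(2a\mathbb EX+2x/3)}.$$
Take $X=\kappa_A$, and let $X_i$ be its value after deleting $z_i$. Then $\sum_i(X-X_i)=\sum_{z\in A}m_z1_{m_z\ge2}\le2X$, so we may take $a=2$.

(3) This is clear if $\mu\le2k$. Otherwise, part 2 with $x=\mu/2$ bounds the left side by $3\mu e^{-\mu/24}\le27$. $\square$

**Lemma 4.** Let $\mathcal Z$ consist of $m$ rows of equal size, and let $w\in\{\pm1\}^{\mathcal Z}$.

1. $W_S(w)$ is $2$-sensitive.
2. Under every distribution, $\mathbb P(W_S(w)>x)\le e^{-x^2/m}$ for $x>0$.
3. Under the uniform distribution, $S$ has at least $m/8$ couples with probability $1-o(1)$.

*Proof.* (1) A replacement within a row changes at most one term, by at most $2$. A replacement across rows creates or destroys at most one couple in each of two rows.

(2) Condition on the rows of all sample points. Then $W_S(w)$ is a sum of at most $m/2$ independent terms in $[-1,1]$. Each has mean $-\mathbb E[w(z)\mid\text{row}]^2\le0$, so Hoeffding's inequality applies.

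(3) The number of couples is $2$-sensitive and has mean $\frac{m-1}2(1-\frac1m)^{m-2}\ge\frac{m-1}{2e}$. Apply McDiarmid's inequality. $\square$

Finally, let $X$ be a sum of $s$ independent uniform signs. The method of types gives $\mathbb P(X=y)\ge e^{-y^2/s}/(s+1)$ for every attainable $y$. Hence
$$\mathbb P(X\ge x)\ge\frac{e^{-(x+2)^2/s}}{s+1}\qquad(0\le x\le s-2).\tag{10}$$

### C.3 Proof of part (b)

The $K=\lceil e^d\rceil$ coordinate functions on $\{0,1\}^K$ form a fixed class with $\frac12$-entropy at least $d$ and gap $O(\min\{1,\sqrt{d/m}\})$. This class suffices if $d>m^2$ or $\beta m<C_0$, for any absolute constant $C_0$.

So assume $d\le m^2$ and $\beta m\ge C_0$, with $C_0$ large. Then $m\ge C_0$, and the parameters of Section 4 satisfy $k+2\le\tau\le m/24$. Write $N=|\mathcal Z|=m^3$ and $L=\log M$. Since $d\ge\log m$,
$$L=O(d+k^2/m)=O(m^2).$$
Inner products and the norm $\|\cdot\|_2$ refer to counting measure on $\mathcal Z$.

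**The table.** Call $S$ *typical* if it has no repeats and at least $m/8$ couples. A uniform sample is typical with probability $1-o(1)$. Call $j$ *active* for $S$ if $W_S(w_j)\ge2\tau$ and $\Sigma_S(v_j)\ge k$. Let $\mathcal U$ be the list of the $2M$ vectors $u_j,v_j$.

We claim that a table of independent uniform signs has the following properties with probability $1-o(1)$.

- **(P1)** Every typical sample has at least $e^d$ active indices.
- **(P2)** Any two entries $u,u'$ of $\mathcal U$ satisfy $|\langle u,u'\rangle|\le N/24$.
- **(P3)** For every $x\in\mathbb R^{\mathcal Z}$, fewer than $N$ entries $u$ of $\mathcal U$ satisfy $|\langle u,x\rangle|>3\sqrt L\,\|x\|_2$.

Property (P3) is a version of the fact that random tables are good extractors (Chor and Goldreich, 1988).

For (P1), fix a typical $S$. Then $W_S(w_j)$ is a sum of at least $m/8$ independent uniform signs, and $\Sigma_S(v_j)$ is a sum of $m$ such signs. By (10), the indices are independently active with probability at least
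$$(m+1)^{-2}e^{-73\tau^2/m}\ge e^{-74\tau^2/m}.$$
The expected number of active indices is thus at least $m^5e^d$. By Chernoff's bound, there are fewer than $e^d$ with probability at most $e^{-m^5/8}$. A union bound over the $m^{3m}$ samples gives (P1).

By Hoeffding's inequality, (P2) fails with probability at most $4M^2e^{-N/1152}=o(1)$.

If (P3) fails, then by Cauchy–Schwarz some signed sum $X$ of $N$ entries has $\|X\|_2^2>9N^2L$. For a fixed choice of entries and signs, the coordinates of $X$ are independent, and each satisfies $\mathbb Ee^{X(z)^2/(4N)}\le\sqrt2$. There are at most $(4M)^N$ choices. The failure probability is therefore at most $(4\sqrt2\,M^{-5/4})^N=o(1)$.

Fix a table with all three properties. Write (4) as
$$g_{j,S}=\tfrac12+\tfrac12\lambda_j(a_ju_j+b_jv_j),$$
where $|a_j|+|b_j|\le1$. In particular, $g_{j,S}$ takes values in $[0,1]$.

**Stability.** Each $\Sigma_S(u)$ with $u\in\mathcal U$ is $2$-sensitive, and the map $x\mapsto x/(\|x\|_1+k)$ is $(2/k)$-Lipschitz in $\ell_1$. One replacement therefore changes $(a_j,b_j)$ by at most $8/k$ in $\ell_1$. Since $\kappa$ is $1$-sensitive and $W_S$ is $2$-sensitive, it changes $\lambda_j$ by at most $3/k$. Hence $g_{j,S}$ moves by at most $11/(2k)\le\beta$.

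**Entropy.** Let $S$ be typical and $j$ active. Then $\lambda_j=1$ and $|a_j|+|b_j|\ge1/2$. Suppose $|a_j|\ge1/4$; the case $|b_j|\ge1/4$ is the same with $v_j$ in place of $u_j$. For $j'\ne j$, property (P2) gives
$$\frac1N\|g_{j,S}-g_{j',S}\|_1\ge\frac1N|\langle g_{j,S}-g_{j',S},u_j\rangle|\ge\frac12\Big(\frac14-\frac3{24}\Big)=\frac1{16}.$$
By (P1), the $\frac1{16}$-entropy under the uniform distribution is at least $d$.

**Gap.** Now let $D$ be arbitrary, with $q$ and $\mu$ as in Section C.2. Put $Y_S(u)=\sum_z(m_z-1)_+u(z)$. Then $m\widehat Su=\Sigma_S(u)+Y_S(u)$, and taking expectations gives $mDu=\langle u,q\rangle+\mathbb EY_S(u)$. Since $a_j\Sigma_S(u_j)+b_j\Sigma_S(v_j)=0$,
$$|Dg_{j,S}-\widehat Sg_{j,S}|\le\frac{\lambda_j}{2m}\max_{u\in\{u_j,v_j\}}\Big(|\langle u,q\rangle|+|Y_S(u)-\mathbb EY_S(u)|\Big).\tag{11}$$

Call $j$ *biased* if $|\langle u_j,q\rangle|$ or $|\langle v_j,q\rangle|$ exceeds $3\sqrt{5\mu L}$. By (P3) and Lemma 3(1), fewer than $N$ indices are biased. This set of indices depends on $D$ but not on $S$. By Lemma 4(2), every biased index has $\lambda_j=0$, except with probability $Ne^{-\tau^2/m}\le m^{-2}$.

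Next, $Y_S(u)=\kappa_{\{u=1\}}-\kappa_{\{u=-1\}}$. Apply Lemma 3(2) to these $4M$ sets with $x=\sqrt{24\mu L}+24L$. Except with probability $8Me^{-3L}\le m^{-2}$, every $u\in\mathcal U$ satisfies
$$|Y_S(u)-\mathbb EY_S(u)|\le2x.$$
When $\kappa<k$, this difference is also at most $k+\mu$. We use the first bound if $L\le k+\mu$ and the second otherwise. Either way, the difference is at most $58\sqrt{(k+\mu)L}$.

All $\lambda_j$ vanish when $\kappa\ge k$. So (11) shows that, except with probability $2m^{-2}$,
$$\max_j|Dg_{j,S}-\widehat Sg_{j,S}|\le\frac{33\sqrt{(k+\mu)L}}m\,1_{\kappa<k}.$$
By Lemma 3(3), $\sqrt{k+\mu}\;\mathbb P(\kappa<k)\le\sqrt{27k}$. Consequently,
$$\Gamma\le\frac{33\sqrt{27kL}}m+\frac2{m^2}=O\Big(\frac{\sqrt{kd}}m+\Big(\frac km\Big)^{3/2}\Big).$$
With $k=6/\beta$, this is the third entry of (2). The better of this family and the fixed class has gap $O(\psi)$. $\square$

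## D Proof of Theorem 3

**Upper bound.** We use a block-replacement argument, as in Tuci et al. (2025). Let $U=S_{T,\sigma}$ and $1\le n\le m$. Subtracting $Dg$ from $g$ in the definition of $\mathfrak R^\diamond_m$ costs at most $m^{-1/2}$. An average over $[m]$ is the mean of the averages over its $n$-element subsets, so
$$\mathfrak R^\diamond_m\le m^{-1/2}+\max_{|B|=n}\mathbb E\sup_{g\in G_U}\frac1n\sum_{i\in B}\sigma_i\big(g(z_i^T)-Dg\big).$$

Replace the points of $U$ in positions $B$ by fresh draws, at a cost of at most $2\beta n$. The new sample has law $D^m$ and is independent of $(\sigma_i,z_i^T)_{i\in B}$. By (5), and then Theorem 1 with $k=n$,
$$\mathfrak R^\diamond_m\le m^{-1/2}+2\beta n+\rho_n\le\epsilon+8\beta n+\frac{16\epsilon m}n.$$
The choice $n=\min\{m,\lceil\sqrt{\epsilon m/\beta}\rceil\}$ gives the claim.

**Examples.** Let $\mathcal Z=[4m^2]$. Under the uniform distribution, the $2m$ points of $S$ and $T$ are distinct with probability at least $1/2$. The fixed class $[0,\epsilon]^{\mathcal Z}$ therefore has gap at most $\epsilon$ and $\mathfrak R^\diamond_m\ge\epsilon/4$.

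For the other term, put $a=\frac1{32}\min\{1,\sqrt{\beta m\epsilon}\}$ and $k=\lceil a/\beta\rceil$. Let $G_S$ consist of all functions $(1+f)/2$ such that $f$ is supported on some $m$-element set $A$ and
$$\sum_zf(z)=0,\qquad\|f\|_\infty\le a\,\phi\big(1-|A\setminus V(S)|/k\big).$$
Since $|A\setminus V(S)|$ is $1$-sensitive, rescaling $f$ shows that this family is $\beta$-stable.

To bound its gap, fix any $D$ and suppose $f\ne0$. Then $\kappa\le|A\setminus V(S)|<k$, and so
$$m|\widehat Sf|\le|\Sigma_S(f)|+|Y_S(f)|\le2ak.$$
The inequality $mD(z)\le1+\mathbb E(m_z-1)_+$ shows that any $k$ points have total mass at most $(k+\mu)/m$. Hence
$$|Df|\le aD(V(S))+a(k+\mu)/m.$$

We bound $D(V(S))$ by the exchangeability argument behind the Good–Turing estimator (Good, 1953). Add a fresh point $z_{m+1}$. If $\kappa(S)<k$ and $z_{m+1}\in V(S)$, then the extended sample has at most $k$ repeats. Position $m+1$ is then one of at most $2k$ positions that hold a repeated value. Thus $\mathbb E[D(V(S))1_{\kappa<k}]\le2k/m$. Together with Lemma 3(3), this gives
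$$\Gamma\le\frac{16ak}m\le\frac{16a^2}{\beta m}+\frac{16a}m\le\epsilon.$$

Finally, take $D$ uniform and suppose that the points of $S$ and $T$ are distinct. Let $A=V(U)$ and $s=(m-|\sum_i\sigma_i|)/2$. Put $f=-a$ on $s$ of the points $z_i^T$ with $\sigma_i=-1$, put $f=a$ on $s$ of the points $z_i^S$ with $\sigma_i=1$, and put $f=0$ elsewhere. Then $(1+f)/2\in G_U$ and $\sum_i\sigma_if(z_i^T)=as$. If the points are not distinct, use $f=0$. Since $\mathbb Es\ge(m-\sqrt m)/2\ge m/8$, we obtain $\mathfrak R^\diamond_m\ge a/32$. $\square$

## E Proof of Proposition 1

Let $\mathcal Z=[m]\times[4]$, and let $w\in\{\pm1\}^{\mathcal Z}$ sum to zero on each row. Put $\tau=\sqrt{m\log(1/\delta)/74}$. For $c$ small enough, $\sqrt{m\log m}\le\tau\le m/24$. Define
$$G_S=[0,\lambda(S)]^{\mathcal Z},\qquad\lambda(S)=\phi\big(\beta(W_S(w)-\tau)/2\big).$$
By Lemma 4, this family is $\beta$-stable, and under every distribution $\mathfrak R^\diamond_m\le\mathbb E\lambda(S)\le e^{-\tau^2/m}\le1/m$.

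Let $D$ be uniform. Given the rows of the sample points, $W_S(w)$ is a sum of independent uniform signs, one for each couple. By Lemma 4(3) and (10),
$$\mathbb P(W_S(w)\ge2\tau)\ge\frac{e^{-72\tau^2/m}}{2(m+1)}\ge e^{-74\tau^2/m}=\delta.$$
On this event, the function $g=\lambda(S)1_{\mathcal Z\setminus V(S)}$ belongs to $G_S$ and satisfies $Dg-\widehat Sg\ge\frac34\min\{1,\beta\tau/2\}$. $\square$
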